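# How Many Examples Is a Document Worth? Structured Output Prediction under Pairwise Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data for structured output prediction often consist of $m$ independent documents, each containing $J$ dependent sentences. Existing guarantees for this model benefit from $J$ by assuming that the entire past of a document says little about its distant future. We ask what remains if only *pairs* of sentences are weakly dependent. For the convex structured hinge loss and pairwise independent sentences, we show that the optimal excess risk over arbitrary label sets is of order $J^{-(1-2^{-m})/2}$ for every fixed $m$. Thus one document is worth $J^{1/2}$ independent examples, two are worth $J^{3/4}$, and three are worth $J^{7/8}$. The full value $mJ$ is recovered with order $\log\log J$ documents, and no fewer suffice. For the clipped margin loss, in contrast, the length of the documents can be essentially worthless to every learner, even with two labels.

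## 1 Introduction

In structured output prediction (SOP), a model maps an input to a composite object, such as a tag sequence or a parse tree. The number of possible outputs is typically exponential, so useful guarantees must depend on it mildly or not at all. Moreover, the examples are rarely independent, because sentences come in documents and images come in videos.

Mustafa et al. [2021] addressed both difficulties. For independent examples, they used stability to remove the dependency on the number of labels. They also introduced a model with $m$ independent documents of $J$ sentences each, and proved a uniform bound that improves with $J$ if the documents are $\beta$-mixing.

Their motivation is that two sentences become less dependent as they move apart. This is also what is usually measured on text [Lin and Tegmark, 2017]. Mixing asks for much more, since it controls the joint influence of *all* earlier sentences. This raises a question: **what is a document worth if we assume only the statement about pairs?** Our contributions are the following.

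1. For the convex hinge loss, we give a learner with excess risk $O(J^{-(1-2^{-m})/2})$. The rate becomes $O((mJ)^{-1/2})$ once $m\ge 2\log_2\log_2J$. These bounds do not depend on the label set and need only summable pairwise dependence.

2. We prove that the exponent $(1-2^{-m})/2$ is optimal for every $m$, even if any two sentences are exactly independent. This is our main result. It determines, up to absolute constants, the number of documents needed for any accuracy.

3. For the clipped margin loss, we construct two-label problems on which no learner substantially improves on the guarantee obtained by keeping one sentence per document. This holds even if any $k$ sentences are independent, for $k$ as large as a small power of $m$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 treats the convex loss and Section 5 the clipped loss. Section 6 concludes. All proofs are in the supplementary material.

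## 2 Related Work

We begin with SOP. Margin bounds for factor graph models were developed by Taskar et al. [2003], Cortes et al. [2016] and Mustafa et al. [2021], and minimax lower bounds by Bello et al. [2019]. Label-free guarantees belong to stochastic convex optimization, where learning is possible although uniform convergence fails [Shalev-Shwartz et al., 2010; Feldman, 2016].

For dependent data, the independent-block method of Yu [1994] underlies Rademacher and stability bounds [Mohri and Rostamizadeh, 2008; 2010]. Agarwal and Duchi [2013] analyzed online algorithms. These arguments condition on long stretches of the past, so they do not apply under pairwise assumptions. Tu et al. [2024] showed that many independent trajectories can replace mixing in linear regression. We are not aware of earlier minimax rates for pairwise independent documents.

We next credit the techniques we build on. Our learner is an iterative localization scheme, as in [Feldman et al., 2020; Davis et al., 2021; Asi et al., 2024]. Their geometric schedules would require order $\log J$ documents here. We use a doubly exponential schedule of the kind known from batched bandits [Perchet et al., 2016].

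The convex lower bound uses unobserved coordinates [Shalev-Shwartz et al., 2010], random rotations (see, e.g., [Woodworth and Srebro, 2016]) and the classical linear construction of limited independence [Joffe, 1974]. Its new ingredient is a hierarchy of tensors of which each document resolves only one level. The clipped lower bound combines restrictions of polynomials to random curves [Beaver and Feigenbaum, 1990], the evaluation tables of Kedlaya and Umans [2011], and the correlation between halfspaces and periodic labels [Diakonikolas et al., 2023].

## 3 Problem Formulation

A *problem* consists of an input space $\mathcal X$, a finite label set $\mathcal Y$, a task loss $L:\mathcal Y^2\to\mathbb R_+$ with $L(y,y)=0$, a feature map $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^D$ with $\|\Psi\|\le\kappa$, a margin $\rho>0$ and a radius $\Lambda$. Norms are Euclidean, and $\Psi$ may decompose over any factor graph. We write
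$$W=\{w:\|w\|\le\Lambda\},\qquad B=\Lambda\kappa/\rho .$$

For $z=(x,y)$, the *structured hinge loss* is
$$H_\rho(z,w)=\max_{y'\in\mathcal Y}\Big\{L(y',y)-\tfrac1\rho\langle w,\Psi(x,y)-\Psi(x,y')\rangle\Big\}.$$
It is convex and $G$-Lipschitz in $w$, where $G=2\kappa/\rho$. The margin loss of Mustafa et al. [2021] is its *clipped* version $L_\rho=\min\{M,H_\rho\}$, where $M=\max L$. Their stability arguments use convexity, which clipping destroys in general, so we treat the two losses separately. For a distribution $\mathcal D$ of sentences, set
$$R(w)=\mathbb E_{\mathcal D}H_\rho(z,w),\qquad R^{\rm clip}(w)=\mathbb E_{\mathcal D}L_\rho(z,w),\qquad R^*=\min_{w\in W}R(w).$$

The sample consists of $m$ independent copies of a document $(z^1,\dots,z^J)$, in which every sentence has law $\mathcal D$.

**Definition 1 (Pairwise dependence).** For $1\le a<J$, let
$$\beta_2(a)=\max_j\ d_{\rm TV}\big(\mathrm{Law}(z^j,z^{j+a}),\ \mathcal D\otimes\mathcal D\big).$$
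The *effective length* of a document is
$$J_{\rm eff}=\max\Big\{1,\ \frac{J}{1+4\sum_{a<J}\beta_2(a)}\Big\}.$$

A stationary $\beta$-mixing document satisfies $\beta_2(a)\le\beta(a)$. Pairwise independence means $\beta_2\equiv0$, in which case $J_{\rm eff}=J$. A learner may be randomized. It knows the problem and $J_{\rm eff}$, but not the law of the documents.

## 4 Main Results

We first give upper bounds for the convex loss, and then show that their exponents cannot be improved.

### 4.1 Upper Bounds

Pairwise dependence controls the variance of a fixed function. This is enough to locate the minimizer of a regularized risk, provided the center of the regularizer is fixed.

**Lemma 1.** *Let $\hat R$ be the empirical hinge risk on $n$ documents. Fix $c\in W$ and $\lambda>0$. Let $\hat w$ and $v$ minimize $\hat R+\frac\lambda2\|\cdot-c\|^2$ and $R+\frac\lambda2\|\cdot-c\|^2$ over $W$, respectively. Then*
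$$\mathbb E\|\hat w-v\|^2\le\frac{G^2}{\lambda^2nJ_{\rm eff}}.$$

**Staged regularized risk minimization.** Choose a number of stages $r\in\{1,\dots,m\}$. Form $r$ disjoint groups of documents, of sizes $m_k=1+\lfloor2^{-k}(m-r)\rfloor$. These sizes sum to at most $m$. Let $\hat R_k$ be the empirical hinge risk on group $k$. Starting from $w_0=0$, compute
$$w_k=\arg\min_{w\in W}\Big[\hat R_k(w)+\frac{\lambda_k}2\|w-w_{k-1}\|^2\Big],\qquad k=1,\dots,r. \tag{1}$$
Each stage trains one structured support vector machine. The parameters $\lambda_k$ are given in Appendix A.

**Theorem 1.** *For every problem, every document law and every $r\le m$,*
$$\mathbb ER(w_r)-R^*\le24B\,\big[(m-r+1)J_{\rm eff}\big]^{-\frac12(1-2^{-r})}.$$
*In particular, $r=m$ gives $24B\,J_{\rm eff}^{-(1-2^{-m})/2}$. If $2^{m/2}\ge\log_2J_{\rm eff}$, then $r=\lceil m/2\rceil$ gives $O(B/\sqrt{mJ_{\rm eff}})$.*

### 4.2 Lower Bounds

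The term $2^{-m}$ arises because each stage of (1) consumes a fresh document. One might hope to remove it by reusing documents or cutting them into pieces. The next theorem shows that no learner can.

**Theorem 2.** *For all $m,J\ge1$ and $\Lambda,\kappa,\rho>0$, there is a problem with the zero-one task loss that has the following property. For every learner with output $\hat w\in\mathbb R^D$, some law of documents with pairwise independent sentences gives*
$$\mathbb ER(\hat w)-R^*\ge\min\Big\{\frac12,\ \frac B{240}\,(mJ)^{-\frac12(1-2^{-m})}\Big\}.$$

The idea of the proof is as follows. Pairwise independence allows all sentences of a document to miss the same fraction, about $1/J$, of the coordinates. It also allows their noise to be perfectly aligned on those coordinates. The document then points the learner in a wrong direction whose cost it does not reveal. A second document reveals this cost, but its own noise points in a direction missed by both documents. Tensor products let us continue for $m$ levels.

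**Remark 1.** The two theorems match in $J$ for every fixed $m$. They also match up to absolute constants when $2^{m/2}\ge\log_2J$. In between, their rates differ by at most a factor of order $\sqrt m=O(\sqrt{\log\log J})$. This gap disappears when we count documents.

Let $m^*(\epsilon,J)$ be the least $m$ such that every problem with $B\le1$ has a learner whose expected excess risk is at most $\epsilon$ under every pairwise independent document law. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Corollary 1.** *For $\epsilon\in(0,1]$ and $J\ge2$,*
$$m^*(\epsilon,J)\asymp\frac1{J\epsilon^2}+\log\Big(2+\frac{\log J}{\log(2+J\epsilon^2)}\Big).$$
*Moreover, $m^*(J^{-1/2},J)=(1+o(1))\log_2\log_2J$ as $J\to\infty$.*

With fully independent sentences, a constant number of documents would give accuracy $J^{-1/2}$.

### 4.3 Applications

**Example 1.** Suppose the documents are $\beta$-mixing with $\beta(a)\asymp a^{-s}$ for some $s>1$. Up to norm and logarithmic factors, Theorem 5 of Mustafa et al. [2021] has rate $\sqrt{a/(mJ)}$. Its block length $a$ must satisfy $2m(\frac J{2a}-1)\beta(a)<1$, so this rate is no better than
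$$\min\big\{m^{-1/2},\ (mJ)^{-s/(2s+2)}\big\}.$$
Here $J_{\rm eff}$ is of order $J$, and Theorem 1 gives $(mJ)^{-1/2}$ once $m\ge2\log_2\log_2J$, with no dependency on the labels. The guarantees differ in kind: theirs is uniform and concerns $L_\rho$, while ours concerns one learner and $H_\rho$.

**Example 2.** Suppose only that $\beta_2(a)\le a^{-s}$ for some $s\in(0,1)$. Such documents need not be mixing. Still, $J_{\rm eff}=\Omega(J^s)$, and the same number of documents gives excess risk $O(B/\sqrt{mJ^s})$.

## 5 Learning with the Clipped Loss

We now ask whether the uniform bound of Mustafa et al. [2021] survives when $\beta$ is replaced by $\beta_2$. Consider $\mathcal Y=\{\pm1\}$ with the zero-one task loss. Keeping one sentence per document and minimizing the empirical clipped risk gives excess risk $O(B/\sqrt m)$ [Bartlett and Mendelson, 2002]. The next theorem shows that, in the worst case, the other sentences add almost nothing.

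**Theorem 3.** *For every $\eta>0$ there are $\theta>0$ and $m_0$ such that the following holds whenever $m\ge m_0$, $2\le k\le m^\theta$ and $J\le\exp(m^\theta)$. There is a two-label problem with $B\le m^{1/2+\eta}$ such that, for every learner returning an arbitrary classifier $\hat h$, some law of documents with $k$-wise independent sentences gives*
$$\mathbb E\,\Pr_{\mathcal D}\big[\hat h(x)\ne y\big]-\min_{w\in W}R^{\rm clip}(w)\ \ge\ m^{-\eta}\ \ge\ m^{-2\eta}\frac B{\sqrt m}.$$

In the proof, the labels are determined by a random multivariate polynomial over a large field. The sentences of a document lie on a random low-degree curve, so the document reveals only a univariate polynomial, however long it is. The difficulty is to find a *linear* predictor of small norm that correlates with the labels. We store the polynomial modulo small primes in the weight vector. This takes little more space than its coefficients do.

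**Remark 2.** The clipped loss dominates the zero-one loss, so Theorem 3 also bounds the excess clipped risk. Take $J=m^2$ and $\eta<1/2$. A uniform bound of order $B/\sqrt{mJ}$, up to logarithms, would then give empirical risk minimization a smaller excess risk than Theorem 3 permits. Hence mixing cannot be replaced in that bound by pairwise independence, or even by $k$-wise independence. On the same documents, Theorem 1 does attain $B/\sqrt{mJ}$ for the convex loss.

## 6 Conclusion

We determined what documents are worth when only pairs of sentences are known to be weakly dependent. For the convex loss, a fixed number $m$ of pairwise independent documents is worth $J^{1-2^{-m}}$ independent examples, and order $\log\log J$ documents restore the full sample size. For the clipped loss, long documents can be worth little more than single sentences.

Two questions remain. Theorem 2 uses a very large label set, and we do not know the optimal convex rate for two labels. We also do not know whether four-wise independence gives the convex rate $J^{-1/2}$ from a single document.

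# Supplementary Material

## A Proofs of the Upper Bounds

We use the following interchange rule [Rockafellar and Wets, 1982]. Suppose $f(z,\cdot)$ is convex on $\mathbb R^D$ and $f(\cdot,w)$ is integrable for every $w$. Then every subgradient of $\mathbb Ef(z,\cdot)$ at a point $v$ equals $\mathbb Eg(z)$ for some measurable selection $g(z)\in\partial f(z,v)$.

**Proof of Lemma 1.** By optimality of $v$, there is $\bar g\in\partial R(v)$ such that
$$\langle\bar g+\lambda(v-c),\,w-v\rangle\ge0\quad\text{for all }w\in W. \tag{A.1}$$
Write $\bar g=\mathbb Eg(z)$ with $g(z)\in\partial H_\rho(z,v)$, so that $\|g(z)\|\le G$. The average $\hat g$ of $g$ over the sample belongs to $\partial\hat R(v)$.

Let $\Phi$ be the regularized empirical risk and put $e=\hat w-v$. Strong convexity and the optimality of $\hat w$ give
$$\Phi(\hat w)\ge\Phi(v)+\langle\hat g+\lambda(v-c),e\rangle+\tfrac\lambda2\|e\|^2,\qquad \Phi(v)\ge\Phi(\hat w)+\tfrac\lambda2\|e\|^2.$$
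Adding these and using (A.1) yields $\lambda\|e\|^2\le\langle\bar g-\hat g,e\rangle$. Hence $\|e\|\le\|\hat g-\bar g\|/\lambda$.

The function $\langle g(z),g(z')\rangle$ takes values in $[-G^2,G^2]$. Therefore
$$\mathbb E\langle g(z^j)-\bar g,\ g(z^{j+a})-\bar g\rangle\le2G^2\beta_2(a).$$
Expanding the square, the average of $g$ over one document has variance at most $G^2(1+4\sum_a\beta_2(a))/J$. This variance is also at most $G^2$, so it is at most $G^2/J_{\rm eff}$. Independence of the documents gives $\mathbb E\|\hat g-\bar g\|^2\le G^2/(nJ_{\rm eff})$. ∎

**Proof of Theorem 1.** Put $\sigma_k=(m_kJ_{\rm eff})^{-1/2}$ and $\delta_0=1$, and define
$$\varepsilon=\prod_{k=1}^r(2^k\sigma_k)^{2^{-k}},\qquad \delta_k=\frac{2^k\sigma_k\delta_{k-1}^2}{\varepsilon},\qquad\lambda_k=\frac{G\sigma_k}{\Lambda\delta_k}.$$
Unrolling the recursion gives
$$\delta_r^{2^{-r}}=\prod_{k=1}^r(2^k\sigma_k/\varepsilon)^{2^{-k}}=\varepsilon^{2^{-r}},$$
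so $\delta_r=\varepsilon$.

Let $v_0$ minimize $R$ over $W$. For $k\ge1$, let $v_k$ minimize $R+\frac{\lambda_k}2\|\cdot-w_{k-1}\|^2$ over $W$. Group $k$ is independent of $w_{k-1}$, so Lemma 1, applied conditionally on $w_{k-1}$, gives
$$\mathbb E\|w_k-v_k\|^2\le\Lambda^2\delta_k^2.$$
This also holds for $k=0$. Comparing $v_k$ with $v_{k-1}$ in the objective that defines $v_k$, we obtain
$$\mathbb E\big[R(v_k)-R(v_{k-1})\big]\le\frac{\lambda_k}2\mathbb E\|v_{k-1}-w_{k-1}\|^2\le2^{-k-1}G\Lambda\varepsilon.$$
By Lipschitz continuity, $\mathbb E[R(w_r)-R(v_r)]\le G\Lambda\varepsilon$. Summing gives
$$\mathbb ER(w_r)-R^*\le\tfrac32G\Lambda\varepsilon=3B\varepsilon.$$
Since $m_k\ge2^{-k}(m-r+1)$ and $\sum_kk2^{-k}\le2$, we have
$$\varepsilon\le8\big[(m-r+1)J_{\rm eff}\big]^{-(1-2^{-r})/2}.$$
This proves the general bound.

For $r=\lceil m/2\rceil$ we have $m/2\le m-r+1\le m$. Moreover, $(mJ_{\rm eff})^{2^{-r}}$ is bounded by an absolute constant when $2^{m/2}\ge\log_2J_{\rm eff}$. This proves the last claim. ∎

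## B Proofs of the Lower Bounds for the Convex Loss

**Proof of Theorem 2.** We build a family of document laws indexed by an orthogonal matrix $O$.

*Step 1: pairwise independent patterns.* Let $b$ be the least integer with $(4^b-1)/3\ge J$, and put $N=4^b\le12J$. Fix vectors $p_1,\dots,p_J\in\mathbb F_4^b$ that span distinct lines. Fix a bijection from $\mathbb F_4$ to $\{\pm1\}\times\{0,1\}$ that sends $0$ to $(1,0)$. The integer $n$ will be chosen in Step 3.

For each document $i\in[m]$ and each coordinate $a\in[n]$, draw an independent uniform *seed*
$$(\omega_i(a),\varsigma_i(a))\in\mathbb F_4^b\times\{\pm1\}.$$
Sentence $j$ of document $i$ has a *pattern* $(\xi,\chi)\in\{\pm1\}^n\times\{0,1\}^n$. To define it, let $(\xi'(a),\chi(a))$ be the image of $p_j\cdot\omega_i(a)$ under the bijection, and set $\xi(a)=\varsigma_i(a)\xi'(a)$.

Any two of the $p_j$ are linearly independent. Hence the patterns of a document are uniform and pairwise independent. Every sentence of document $i$ also satisfies
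$$\omega_i(a)=0\quad\Longrightarrow\quad\xi(a)=\varsigma_i(a)\ \text{ and }\ \chi(a)=0. \tag{B.1}$$

*Step 2: the problem.* Set
$$K=\sqrt{2Nm},\qquad g_k=(8K)^{2^{k-m}-1}\quad(0\le k\le m).$$
Then $g_k\le1$ and $g_{k+1}=8Kg_k^2$. Since $8K\le40\sqrt{mJ}$,
$$g_0\ge\tfrac1{40}(mJ)^{-(1-2^{-m})/2}. \tag{B.2}$$

Let $E_k=(\mathbb R^n)^{\otimes k}$, with $E_0=\mathbb R$, and identify $\mathbb R^D$ with $E_0\oplus\dots\oplus E_m$. Given a pattern, define linear maps $P_k:E_k\to E_k$ and $X_k:E_{k+1}\to E_k$ by
$$P_k=\mathrm{diag}(\chi)^{\otimes k},\qquad X_k(v\otimes t)=n^{-1/2}\langle\xi,t\rangle\,v .$$
Here $P_0$ is the identity. For $u=(u_0,\dots,u_m)$, with the convention $u_{m+1}=0$, let
$$A_ku=P_k(g_ku_k+X_ku_{k+1}).$$
The maps $P_k$ and $X_k$ are contractions, so $\|A_k\|\le\sqrt2$.

For $k\ge1$, fix a finite $\frac12$-net $\mathcal N_k$ of the unit sphere of $E_k$. Then $\max_{v\in\mathcal N_k}\langle v,\cdot\rangle\ge\frac12\|\cdot\|$. Let $\mathcal Y=\{y_0\}\cup(\mathcal N_1\times\dots\times\mathcal N_m)$, and define
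$$\psi(y_0)=0,\qquad\psi(v_1,\dots,v_m)=A_0^\top1+\sum_{k=1}^m2^{-k}A_k^\top v_k.$$
These vectors have norm at most $2\sqrt2<3$.

The input space consists of all tables $x=(x_y)_{y\in\mathcal Y}$ of vectors of norm at most $\kappa$, and $\Psi(x,y)=x_y$. For an orthogonal matrix $O$, a pattern generates the sentence with table $x_y=\frac\kappa3O\psi(y)$ and true label $y_0$. For each $O$, this gives independent documents with pairwise independent sentences. The hinge loss is
$$H_\rho(z,w)=\max\Big\{0,\ 1+\frac\kappa{3\rho}f(O^\top w)\Big\},\qquad f(u)=A_0u+\sum_{k=1}^m2^{-k}\max_{v\in\mathcal N_k}\langle v,A_ku\rangle.$$

Write $R_O$ and $R_O^*$ for the corresponding risks. At $u=(-\Lambda,0,\dots,0)$, every pattern has $f(u)=-g_0\Lambda$. Hence
$$R_O^*\le1-\gamma,\qquad\text{where }\gamma=\min\{1,Bg_0/3\}. \tag{B.3}$$

For a uniform pattern, $\xi$ is centered and independent of $\chi$. Thus $\mathbb EA_ku=g_k\mathbb E[P_k]u_k$. The matrix $\mathbb E[P_k]$ is diagonal with entries at least $2^{-k}$. By Jensen's inequality,
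$$\mathbb Ef(u)\ge g_0u_0+\sum_{k=1}^m\tfrac12\,4^{-k}g_k\|u_k\|\ge g_0u_0+\sum_{k=1}^m8^{-k}g_k\|u_k\|. \tag{B.4}$$

*Step 3: one hidden vector per document.* The $m$ seeds at a coordinate take $(2N)^m$ equally likely joint values. Let $\mathcal E$ be the event that each value occurs at no fewer than $n/(2(2N)^m)$ coordinates. By the law of large numbers, we can choose $n$, a multiple of $2(2N)^m$, so that $\Pr(\mathcal E)\ge1-\gamma/2$.

On $\mathcal E$, let $T$ consist of the first $n/(2(2N)^m)$ coordinates with each joint value. Then $|T|=n/2$. At a uniformly random coordinate of $T$, the $m$ seeds are exactly independent and uniform. Define $t_1,\dots,t_m\in\mathbb R^n$ by
$$t_i(a)=\frac{2N}{\sqrt n}\,\varsigma_i(a)\,\mathbb I[a\in T,\ \omega_i(a)=0].$$
Each $t_i$ has $n/(2N)$ nonzero entries, so $\|t_i\|^2=2N$. Independence of the signs on $T$ makes the $t_i$ orthogonal. Together with (B.1), it also shows that every pattern in document $i$ satisfies
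$$\mathrm{diag}(\chi)\,t_i=0,\qquad n^{-1/2}\langle\xi,t_{i'}\rangle=\mathbb I[i'=i]\quad\text{for all }i'. \tag{B.5}$$

*Step 4: a direction that no document sees.* Put $c_0=g_0$ and $c_{k+1}=-g_kc_k$. On $\mathcal E$, define $s=(s_0,\dots,s_m)$ by $s_0=g_0$ and
$$s_k=c_k\sum_{i_1,\dots,i_k\ \text{distinct}}t_{i_1}\otimes\dots\otimes t_{i_k},$$
where the sum runs over ordered tuples from $[m]$.

Take a sentence of document $i$. By the second identity in (B.5), $X_ks_{k+1}$ equals $-g_kc_k$ times the sum over those $k$-tuples that avoid $i$. This remains true for $k=m$, where there are no such tuples. Consequently, $g_ks_k+X_ks_{k+1}$ equals $g_kc_k$ times the sum over those $k$-tuples that contain $i$. By the first identity in (B.5), $P_k$ annihilates each of these terms. Hence $A_ks=0$ for $k=0,\dots,m$, and so
$$\langle s,\psi(y)\rangle=0\quad\text{for every training sentence and every }y\in\mathcal Y. \tag{B.6}$$

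The summands of $s_k$ are orthogonal. For $k<m$, this gives
$$\|s_{k+1}\|=g_k\sqrt{2N(m-k)}\,\|s_k\|\le g_kK\|s_k\|.$$
Since $g_{k+1}=8Kg_k^2$, induction yields $\|s_k\|\le8^{-k}g_k$. By (B.4), $\mathbb Ef(u)\ge\langle s,u\rangle$ for all $u$, where the expectation is over a fresh pattern. Therefore, on $\mathcal E$,
$$R_O(w)\ge\max\Big\{0,\ 1+\frac\kappa{3\rho}\langle Os,w\rangle\Big\}\quad\text{for all }w\in\mathbb R^D. \tag{B.7}$$

*Step 5: symmetry.* Draw $O$ from the Haar measure, independently of the seeds. Condition on the learner's randomness and on seeds for which $\mathcal E$ holds. Let $Q$ be the reflection that sends $s$ to $-s$ and fixes $s^\perp$.

The matrices $O$ and $OQ$ have the same law. By (B.6), they generate the same training sample, and hence the same output $\hat w$. It follows that $Z=\frac\kappa{3\rho}\langle Os,\hat w\rangle$ is a symmetric random variable. Since
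$$\max\{0,1+Z\}+\max\{0,1-Z\}\ge2,$$
(B.7) shows that the conditional expectation of $R_O(\hat w)$ is at least $1$.

Outside $\mathcal E$ the risk is nonnegative. Hence $\mathbb ER_O(\hat w)\ge1-\gamma/2$. By (B.3), some fixed $O$ has expected excess risk at least $\gamma/2$. The bound (B.2) completes the proof. ∎

**Proof of Corollary 1.** Put $u=J\epsilon^2$ and $V=\log J/\log(2+u)$.

For the upper bound, let $n=\lceil576(2+u)/u\rceil$, and let $r$ be the least positive integer with $(nJ)^{2^{-r}}\le2+u$. With $m=n+r-1$, the square of the bound in Theorem 1 is at most $576(2+u)/(nJ)\le\epsilon^2$. Moreover,
$$r\le1+\log_2(1+\log_2n)+\log_2(1+V).$$
Thus $m^*\le O(1+1/u)+\log_2(1+V)$.

For the lower bound, Theorem 2 with $B=1$ shows that $m=m^*$ satisfies $(mJ)^{2^{-m}}\le240^2mu$. The left side is at least $1$, so $m\ge240^{-2}/u$. Taking logarithms also gives $V\le2^m(17+\log_2m)$. These inequalities prove the first claim. Setting $u=1$ in the upper and lower bounds proves the second. ∎

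## C Proof of the Lower Bound for the Clipped Loss

We write $\{u\}$ for the fractional part of $u$ and $|u|_{\mathbb T}$ for its distance to the nearest integer. Let $\mathrm{sq}(u)=1$ if $\{u\}<\frac12$, and $\mathrm{sq}(u)=-1$ otherwise. This function is odd almost everywhere, and $\int_0^u\mathrm{sq}=|u|_{\mathbb T}$ for $u\ge0$.

**Proof of Theorem 3.** Take $\rho=1$ and $\Psi(x,y)=yx/2$. The clipped loss is then $\min\{1,\max\{0,1-y\langle w,x\rangle\}\}$.

*Step 1: parameters.* Choose an integer $\nu\ge4$ so large that
$$\alpha:=\frac{\nu+3}{\nu^2}\le\min\Big\{\eta,\frac12\Big\},\qquad\frac{(\nu+3)^2}{2\nu^2}\le\frac12+\eta,$$
and put $\theta=\nu^{-2}$. Choose a prime $p\in[Jm^2,2Jm^2]$ and set
$$\Delta=\big\lceil(2mk\nu)^{1/(\nu-1)}\big\rceil,\qquad q=\lceil3\nu\Delta\log_2p\rceil.$$
Let $\pi_1,\dots,\pi_q$ be the first $q$ primes. Their product $\Pi$ is at least $2^q\ge p^{3\nu\Delta}$.

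For fixed $\nu$, the assumptions on $k$ and $J$ give $q=O(m^{(1+\theta)/(\nu-1)+\theta})$. This exponent is at most $\frac1\nu+\frac8{3\nu^2}<\alpha$. By Chebyshev's estimate $\pi_q=O(q\log q)$, all sufficiently large $m$ satisfy
$$64q\le64\pi_q\le m^\alpha. \tag{C.1}$$

*Step 2: documents.* Let $\mathcal P$ be the space of polynomials over $\mathbb F_p$ in $\nu$ variables with degree less than $\Delta$ in each variable. Its dimension is $\Delta^\nu>mk\nu\Delta$. We represent elements of $\mathbb F_p$ by the integers $0,\dots,p-1$.

Given $P\in\mathcal P$, a sentence is generated from independent uniform $a\in\mathbb F_p^\nu$ and $t\in[0,q]$. Its input $x$ has one coordinate for each pair $(i,b)$ with $i\in[q]$ and $b\in\mathbb Z_{\pi_i}^\nu$, equal to $\mathbb I[a\equiv b\bmod\pi_i]$. It has one further coordinate, equal to $-t$. Its label is
$$y=\mathrm{sq}\big(P(a)/p-t\big).$$
Since $\|x\|^2\le q+q^2$, we may take $\kappa=q$.

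To generate a document, draw a curve $\Gamma:\mathbb F_p\to\mathbb F_p^\nu$ whose coordinates are independent uniform polynomials of degree less than $k$. Sentence $j$ uses $a=\Gamma(j)$ and its own independent threshold $t$. Since $J\le p$, interpolation shows that any $k$ sentences are independent and have the law described above.

*Step 3: a good linear predictor.* Let $\tilde P$ be $P$ viewed as an integer polynomial. For $a\in\{0,\dots,p-1\}^\nu$,
$$0\le\tilde P(a)\le\Delta^\nu p^{\nu\Delta}\le p^{2\nu\Delta}.$$
Let $h$ be an integer nearest to $\Pi/p$. Then
$$\big|h\tilde P(a)/\Pi-\tilde P(a)/p\big|\le\tilde P(a)/\Pi\le1/p.$$
By the Chinese remainder theorem, there are integers $h_i$ with $h/\Pi\equiv\sum_ih_i/\pi_i\pmod1$. The number $\tau_i(b)=\{h_i\tilde P(b)/\pi_i\}$ depends only on $b$ modulo $\pi_i$. The sum $S(a)=\sum_i\tau_i(a\bmod\pi_i)$ therefore satisfies
$$0\le S(a)<q,\qquad|S(a)-P(a)/p|_{\mathbb T}\le1/p. \tag{C.2}$$

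Let $w_P$ have entry $32\tau_i(b)$ at coordinate $(i,b)$ and entry $32$ at the last coordinate. Then
$$\langle w_P,x\rangle=32(S(a)-t),\qquad\|w_P\|\le\Lambda:=64\sqrt q\,\pi_q^{\nu/2}.$$
By (C.1), $B=\Lambda q\le(64\pi_q)^{(\nu+3)/2}\le m^{1/2+\eta}$.

Fix $P$ and $a$, and write $S=S(a)$ and $y'=\mathrm{sq}(S-t)$. By (C.2), $\Pr_t[y\ne y']\le2/p$. Since $q$ is an integer,
$$\mathbb E_t\big[y'\,\mathrm{sign}(S-t)\big]=\frac1q\Big(\int_0^S\mathrm{sq}+\int_0^{q-S}\mathrm{sq}\Big)=\frac{2|S|_{\mathbb T}}q.$$
The clipped loss of $w_P$ vanishes if $y=\mathrm{sign}(S-t)$ and $|S-t|\ge\frac1{32}$. Its mean over $t$ is therefore at most
$$\frac12-\frac{|S|_{\mathbb T}}q+\frac2p+\frac1{16q}.$$

Now draw $P$ uniformly from $\mathcal P$. Then $P(a)$ is uniform on $\mathbb F_p$, so $\mathbb E|P(a)/p|_{\mathbb T}=(p^2-1)/(4p^2)$. By (C.2), $\mathbb E|S|_{\mathbb T}\ge\frac14-\frac2p$. Hence
$$\mathbb E_P\,R^{\rm clip}(w_P)\le\frac12-\frac3{16q}+\frac4p. \tag{C.3}$$

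*Step 4: no learner can predict.* Condition on the training curves $\Gamma_1,\dots,\Gamma_m$, the training thresholds and the learner's randomness. Each polynomial identity $Q\circ\Gamma_i=0$ imposes at most $k\nu\Delta$ linear conditions on $Q\in\mathcal P$. Since $\dim\mathcal P>mk\nu\Delta$, some nonzero $Q$ satisfies all $m$ identities. By the Schwartz–Zippel lemma, a fresh point $a$ has $Q(a)\ne0$ with probability at least $1-\nu\Delta/p$.

Replace $P$ by $P+cQ$, where $c$ is independent and uniform on $\mathbb F_p$. This changes neither the law of $P$ nor the training sample. If $Q(a)\neq0$, the value $P(a)+cQ(a)$ is uniform as $c$ varies. Each test label then has conditional probability at least $\frac12-\frac1p$, while the test input does not depend on $c$. Therefore
$$\mathbb E\Pr[\hat h(x)\ne y]\ge\Big(1-\frac{\nu\Delta}p\Big)\Big(\frac12-\frac1p\Big)\ge\frac12-\frac{2q}p.$$

Subtracting (C.3), the expected excess risk, averaged over $P$, is at least
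$$\frac3{16q}-\frac{6q}p\ge\frac1{8q}\ge m^{-\eta}.$$
Here we used (C.1), which gives both $96q^2\le m\le p$ and $8q\le m^\eta$. Some fixed $P$ attains at least this average, which completes the proof. ∎
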